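\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eR}{\varepsilon_{\rm R}}
\newcommand{\eA}{\varepsilon_{\rm A}}

\begin{document}

\title{Rank Bounds for ML Decoding of Regular LDPC Codes Over the BEC: Counterexamples and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bocharova, Kudryashov, Skachek, Rosnes, and Ytrehus stated two rank-based upper bounds on the average block error probability of maximum-likelihood (ML) decoding over the binary erasure channel, one for the Richardson-Urbanke ensemble and one for the Gallager ensemble of $(J,K)$-regular codes. It is shown that both bounds are false as stated. For all fixed $3\le J<K$, at erasure probability $J/(2K)$ they decay exponentially in the code length $n$, whereas the error probability is of order $n^{2-J}$. A corrected form is proved for the same degrees and sufficiently large $n$. Both bounds hold at every erasure probability once a term $Cn^{2-J}$ is added, and the order of this term cannot be lowered. The constant $C$ depends on $J$ and $K$ and is not computed. For these degrees, the lower bound on the ML decoding threshold that was deduced from the original bounds is shown to be valid. One short, self-contained argument covers both ensembles.
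\end{abstract}

\section{Introduction}

On the binary erasure channel (BEC), maximum-likelihood (ML) decoding fails exactly when the erased columns of the parity-check matrix are linearly dependent. The average performance of an ensemble of low-density parity-check (LDPC) codes is therefore a question about the rank of a sparse random matrix.

This question is studied in \cite{BKSRY} for the Gallager ensemble \cite{Gal} and the Richardson-Urbanke (RU) ensemble \cite{RU}. The main analytical results there are two upper bounds on the average block error probability, called \emph{R-bounds} \cite[Theorems~3 and~4]{BKSRY}, and a lower bound $\eR$ on the ML decoding threshold deduced from them. All references below are to the arXiv text. No claim is made about the later journal version.

\emph{The R-bounds cannot be proved at full strength, because they are false.} A random parity-check matrix has two equal columns with polynomially small probability, while the R-bounds can be exponentially small. The effect of light codewords on ensemble averages is well known \cite{Gal,MB}, but its conflict with the R-bounds does not appear to have been pointed out.

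In this paper, we disprove both bounds for all degrees $3\le J<K$, and then prove what remains of them for these degrees and large length $n$. They hold verbatim for erasure probabilities $\varepsilon\ge\eR$. They hold for all $\varepsilon$ after a term of order $n^{2-J}$ is added, and this order is optimal. The threshold bound $\eR$ is also correct. The corrected bound contains an unspecified constant, so it is not a numerical tool for short codes.

The correction requires showing that decoding succeeds beyond $\eR$. We do so up to a point $\eA$ whose value is not new: it is the bitwise maximum a posteriori threshold of the RU ensemble \cite{MMU}, \cite[Lemma~4]{KRU}. The approach of \cite{MMU} analyzes iterative decoding and then the weight spectrum of the residual graph. A second approach compares systems of consecutive sizes \cite{ASS} after a few variables have been pinned to zero, a device that goes back to \cite{Mon}. It was applied to random linear equations in \cite{ACGM} and to matrices with prescribed degrees in \cite{CEGHR}. A simplified proof for random XOR formulas, combining pinning with message passing and a moment computation, is given in \cite{CKKR}.

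Our key lemma follows the second approach, and \cite{CEGHR} is the closest earlier work. The simplification is that we pass from length $n$ to length $n+K$ by transposing one $(K-1)\times K$ rectangle of entries in each strip of the matrix. This handles both ensembles at once and needs no auxiliary Poisson model, analysis of iterative decoding, or optimization of a spectrum exponent. The use of a linear minimum distance to pass to block errors is standard (see, e.g., \cite{Zhu}). The only results used without proof are the Azuma-Hoeffding inequality and the central limit theorem.

Section~\ref{sec:pre} fixes the notation. The disproof and the corrected bounds are in Section~\ref{sec:bounds}. A numerical example follows in Section~\ref{sec:num}, thresholds are compared in Section~\ref{sec:thr}, and Section~\ref{sec:con} concludes. The longer proofs are in Appendices~A--C.

\section{Preliminaries}\label{sec:pre}

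Throughout, $3\le J<K$ are fixed, $n=MK$, $r=MJ$, and asymptotic statements refer to $M\to\infty$.

Both ensembles are described by an array of $J$ \emph{strips} with $n$ \emph{positions} each. Every strip is cut into $M$ \emph{checks} of $K$ consecutive positions, and every position holds an index from $\{1,\dots,n\}$.
\begin{itemize}
\item In the Gallager ensemble, the strips are independent uniform permutations of $1,\dots,n$.
\item In the RU ensemble, the whole array is a uniform arrangement of $J$ copies of each index.
\end{itemize}
Each check gives a row of the binary $r\times n$ matrix $H$, with ones in the columns whose indices occur in that check. As in \cite{BKSRY}, an index repeated within a check gives a single one.

Let $I$ be the set of erased indices, each erased independently with probability $\varepsilon$. Let $N$ be the dimension of the space of codewords supported in $I$. The block error probability, averaged over the whole ensemble, is
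\[
P_e=\Pr(N>0)=\sum_{\nu=1}^n P_{e|\nu}\,\pi_\nu,\qquad
\pi_\nu=\binom n\nu\varepsilon^\nu(1-\varepsilon)^{n-\nu}.
\]
Here $P_{e|\nu}$ is the error probability given $|I|=\nu$, which is nondecreasing in $\nu$.

Theorems~3 and~4 of \cite{BKSRY} assert that, for large $M$,
\begin{equation}\label{claim}
P_e\le U(\varepsilon)\triangleq\sum_{\nu=1}^n B_\nu\pi_\nu ,
\end{equation}
where $B_\nu=1$ for $\nu>r$. For $\nu\le r$, the coefficients for the RU and the Gallager ensemble are, respectively,
\begin{align}
B_\nu&=2^{\nu-r}\left(1+\frac{\binom{n-\nu}{K}}{\binom nK}\right)^{r},\label{BRU}\\
B_\nu&=\sum_{\mu=0}^{J(n-\nu)/K}\min\{1,2^{\mu+\nu-r}\}
\min\left\{1,\binom{\mu+J-1}{J-1}\binom{M}{\mu/J}^{J}\Bigl(1-\frac\nu n\Bigr)^{\mu K}\right\}.\label{BG}
\end{align}
For fractional $\mu/J$ we use only $0\le\binom M{\mu/J}\le2^M$, which holds both for rounding and for the gamma function. We also consider the truncated bound
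\[
\bar U(\varepsilon)=\sum_{\nu=1}^n\min\{1,B_\nu\}\pi_\nu\le U(\varepsilon).
\]

The function
\[
F(\alpha)=\frac{K\alpha}{J}-1+\log_2\bigl(1+(1-\alpha)^K\bigr)
\]
is convex on $[0,1]$, since $\ln(1+z^K)$ has second derivative $Kz^{K-2}(K-1-z^K)/(1+z^K)^2\ge0$. Moreover,
\[
F(0)=0,\qquad F\Bigl(\frac{3J}{4K}\Bigr)\le-\frac14+\log_2(1+e^{-9/4})<0,\qquad F\Bigl(\frac JK\Bigr)>0 .
\]
Hence $F$ has a unique zero $\eR$ in $(0,1]$. It satisfies $3/4<K\eR/J<1$ and $F'(\eR)>0$, and $F<0$ on $(0,\eR)$. This is the threshold of \cite[Sec.~VII]{BKSRY}. The ratio of binomial coefficients in (\ref{BRU}) is at most $(1-\nu/n)^K$ and differs from it by $O(1/n)$. Thus, for the RU ensemble,
\begin{equation}\label{BF}
rF(\nu/n)-O(1)\le\log_2B_\nu\le rF(\nu/n),\qquad 1\le\nu\le r .
\end{equation}

Finally, define
\begin{equation}\label{eA}
y(x)=1-(1-x)^{K-1},\qquad Q(x)=1-(1-x)^K-Kx(1-x)^{K-1},\qquad
\eA=\frac JK\min_{0<x\le1}\frac{Q(x)}{y(x)^J}.
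\end{equation}
The minimum exists because the ratio tends to infinity as $x\to0$. Taking $x=1$ shows that $0<\eA\le J/K$.

\section{Error probability bounds on the BEC}\label{sec:bounds}

\subsection{A lower bound and the failure of the R-bounds}

\begin{lemma}\label{lem:low}
For both ensembles and every fixed $\varepsilon>0$, $P_e=\Omega(n^{2-J})$.
\end{lemma}

\begin{IEEEproof}
Let $A_{il}$ be the event that the distinct indices $i,l$ are erased, occur once in each strip, and share a check in each strip. Then columns $i$ and $l$ are equal, and decoding fails. For the Gallager and the RU ensemble, respectively,
\begin{equation}\label{pair}
\Pr(A_{il})=\varepsilon^2\Bigl(\frac{K-1}{n-1}\Bigr)^J,\qquad
\Pr(A_{il})=\varepsilon^2\,\frac{(J!)^2\,(n(K-1))^J}{Jn(Jn-1)\cdots(Jn-2J+1)} .
\end{equation}
Both are of order $n^{-J}$.

Given a different pair $\{i',l'\}$, assume $l'\notin\{i,l\}$. Place the copies of $i$, then $l$, then $i'$ if it is new, and then $l'$. For both events to occur, each of the $2J$ copies of $l$ and $l'$ must fall into one of at most $JK$ positions determined earlier. Hence $\Pr(A_{il}\cap A_{i'l'})=O(n^{-2J})$. Inclusion-exclusion gives $P_e\ge\Omega(n^{2-J})-O(n^{4-2J})$, and $J\ge3$.
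\end{IEEEproof}

\begin{theorem}\label{thm:false}
Let $3\le J<K$. Fix any $0<\varepsilon\le J/(2K)$ for the RU ensemble, and let $\varepsilon=J/(2K)$ for the Gallager ensemble. Then $U(\varepsilon)=e^{-\Omega(n)}$. Consequently, (\ref{claim}) is false for all sufficiently large $M$.
\end{theorem}

\begin{IEEEproof}
Consider the RU ensemble. For $\nu\ge3r/4$ we have $B_\nu\le2^{\nu-r}(1+e^{-9/4})^r$. Also $\sum_\nu2^\nu\pi_\nu=(1+\varepsilon)^n\le e^{r/2}$. These $\nu$ therefore contribute at most
\[
\bigl(e^{1/2}(1+e^{-9/4})/2\bigr)^r<0.92^r .
\]
For $\nu<3r/4$, (\ref{BF}) gives $B_\nu\le1$, and $B_\nu=e^{-\Omega(n)}$ if $|\nu/n-\varepsilon|\le\varepsilon/4$. The values of $\nu$ outside this window have total probability $e^{-\Omega(n)}$.

For the Gallager ensemble $B_\nu\le r+1$, and the mean number of erasures is $r/2$. So it suffices to consider $0.49r\le\nu\le0.51r$. A term of (\ref{BG}) with $\mu\le0.48r$ is at most $2^{-0.01r}$. Since $(1-\nu/n)^{\mu K}\le e^{-J\mu\nu/r}$, every other term is at most
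\[
(r+1)^J\,2^r e^{-3\cdot0.48\cdot0.49\,r}\le(r+1)^Je^{-0.01r}.
\]
The last assertion now follows from Lemma~\ref{lem:low}.
\end{IEEEproof}

\emph{Remark.} The derivations in \cite[Appendices~B and~C]{BKSRY} let each nonzero row of the erased submatrix be satisfied with probability $1/2$, even given that the earlier rows are satisfied. For a row in the span of the earlier ones, that conditional probability is $1$. Appendix~B there concludes that a uniform vector of length $\nu$ has zero syndrome with probability at most $2^{-\nu}B_\nu$. The zero vector alone contributes $2^{-\nu}$, so this is impossible whenever $B_\nu<1$.

\subsection{Corrected upper bounds}

Below $\eA$, the lower bound of Lemma~\ref{lem:low} has the right order.

\begin{theorem}\label{thm:floor}
Let $3\le J<K$ and fix $0<\varepsilon<\eA$. For both ensembles, $P_e=\Theta(n^{2-J})$.
\end{theorem}

\begin{IEEEproof}
See Appendix~A.
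\end{IEEEproof}

Together with the inequality $\eR<\eA$ of Section~\ref{sec:thr}, this gives the corrected R-bounds.

\begin{theorem}\label{thm:main}
Let $3\le J<K$. There are $C$ and $M_0$, depending only on $J$ and $K$, such that for both ensembles and all $M\ge M_0$,
\begin{align}
P_e&\le\bar U(\varepsilon)+Cn^{2-J}, &&0\le\varepsilon\le1,\label{main1}\\
P_e&\le\bar U(\varepsilon), &&\eR\le\varepsilon\le1.\label{main2}
\end{align}
\end{theorem}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

By Lemma~\ref{lem:low} and Theorem~\ref{thm:false}, the added term in (\ref{main1}) cannot be replaced by $o(n^{2-J})$, even with $U$ in place of $\bar U$. Inequality (\ref{main2}) implies the original statement (\ref{claim}) on $[\eR,1]$, although in that range the bound does not tend to zero. For the RU ensemble, (\ref{main2}) fails at every fixed $0<\varepsilon<\eR$, since there (\ref{BF}) makes $\bar U$ exponentially small.

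\section{A numerical example}\label{sec:num}

The failure already occurs at a length used in \cite{BKSRY}. Take the $(3,6)$-RU ensemble with $n=1008$, $r=504$, and $\varepsilon=1/4$. Split $U$ into three parts.
\begin{itemize}
\item For $\nu<n/10$ we have $B_\nu\le1$, and Hoeffding's inequality bounds the contribution by $e^{-2n(0.15)^2}<e^{-45}$.
\item For $n/10\le\nu\le2n/5$, convexity gives $F(\nu/n)<-0.134$, so the contribution is below $2^{-67}$.
\item The remaining terms contribute at most $2^{-r}(1+0.6^6)^r(5/4)^n<e^{-100}$.
\end{itemize}
Thus $U(1/4)<10^{-19}$. However, a single pair of columns in (\ref{pair}) gives
\[
P_e\ge\frac{36\,(5n)^3}{16\,(3n)^6}>3\cdot10^{-10}.
\]

\section{Thresholds}\label{sec:thr}

The block ML decoding threshold is the supremum of those $\varepsilon$ for which $P_e\to0$. In \cite{BKSRY}, it is bounded from below by $\eR$ through a positive error exponent. By Lemma~\ref{lem:low}, the exponent of the ensemble average is zero. The threshold bound is nevertheless true.

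\begin{theorem}\label{thm:thr}
For all $3\le J<K$, $\eR<\eA$.
\end{theorem}

\begin{IEEEproof}
See Appendix~C, which uses none of the probabilistic results.
\end{IEEEproof}

By Theorem~\ref{thm:floor}, the threshold of either ensemble is at least $\eA$, and so it exceeds $\eR$. The two constants are close. For $(J,K)=(3,6)$, they are $\eR\approx0.48697$ and $\eA\approx0.48815$.

\section{Conclusion}\label{sec:con}

For $3\le J<K$ and large $n$, the R-bounds are false because they omit the error floor caused by light codewords. They become true when a term of order $n^{2-J}$ is added, and the threshold bound derived from them remains valid. We have not obtained explicit values of $C$ and $M_0$.

\section*{Appendix~A}
\subsection*{Proof of Theorem~\ref{thm:floor}}

We show that at $\eA$ there are only $2^{o(n)}$ codewords supported on the erasures, and that a slightly better channel eliminates all the nonzero ones.

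Reveal the $n$ erasure indicators and then the $Jn$ array entries, one at a time. Changing an indicator changes $N$ by at most $1$. Two possible values of the next entry can be coupled by swapping two entries, which alters at most two rows of $H$. So the Doob martingale of $N$ has increments at most $2$ in absolute value, and the Azuma-Hoeffding inequality \cite{Az} gives
\begin{equation}\label{azuma}
\Pr(|N-\E N|\ge\lambda)\le2\exp\Bigl(-\frac{\lambda^2}{8(J+1)n}\Bigr).
\end{equation}

\begin{lemma}\label{lem:dim}
For both ensembles, $\E N=o(n)$ at $\varepsilon=\eA$.
\end{lemma}

\begin{IEEEproof}
Fix $T\ge K$, let $M\ge T+K$, and draw $t$ uniformly from $\{0,\dots,T-1\}$, independently of everything else. In every strip, drop the first $T$ checks, and set to zero the coordinates whose indices occupy the first $t$ positions. Let $D_M$ be the dimension of the resulting space of solutions supported in $I$. Then $|D_M-N|\le JT$.

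\emph{Step 1: Transposition.}
In each strip, write the last $K-1$ checks as the rows of a $(K-1)\times K$ rectangle. Replace these checks by the $K$ columns of the rectangle, appending the new index $n+k$ to column $k$. Erase each new index independently with probability $\varepsilon$. The result is an array of length $n+K$. Let $D'$ be its solution dimension, with the same dropped checks and the same $t$.

In a random array of length $n+K$, let $\mathcal G$ be the event that the $JK$ copies of the last $K$ indices lie in distinct checks, none of them dropped. Then $\Pr(\mathcal G)=1-O(1/n)$. Given the positions of these copies, the other entries form a random array of length $n$. On $\mathcal G$, the copies can be moved to the positions used in our construction by reordering the undropped checks (within each strip, for the Gallager ensemble) and the entries inside them. This does not affect the dimension. So $D'$ is distributed as $D_{M+1}$ given $\mathcal G$.

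By (\ref{azuma}), $D_{M+1}$ is within $n^{2/3}$ of its mean except with probability $o(1/n)$, and it is always $O(n)$. Conditioning on $\mathcal G$ therefore changes its mean by $o(1)$, that is,
\begin{equation}\label{couple}
\E D'=\E D_{M+1}+o(1).
\end{equation}

\emph{Step 2: Linear independence.}
Call a position \emph{free} if it lies in a dropped check or in a rectangle. For $0\le s\le KT$, let $V_s$ be the space of length-$n$ vectors that are supported in $I$, satisfy all checks without free positions, and vanish at the indices in the first $s$ positions of every strip. A position $e$ defines a linear form $\ell_e$, namely the coordinate whose index it holds. Call $e$ \emph{live} in a space if $\ell_e$ is not identically zero on it.

Put $L=K(K-1)$, and note that $T-1+L\le KT$. For a rectangle position $e$, let $q_e(s)$ be the probability that $e$ is live in $V_s$. For $s<T$, let $V_s^e$ be the subspace of $V_s$ on which the forms of all other positions of the $J$ rectangles vanish. Exchanging those positions with positions among $s+1,\dots,s+L$ of their own strips preserves the distribution of the array. After the exchange, this subspace contains $V_{s+L}$. So $e$ is live in $V_s^e$ with probability at least $q_e(s+L)$.

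Suppose that the forms of the live rectangle positions are linearly dependent on $V_t$. Then one of them is a combination of the others, so some $e$ is live in $V_t$ but not in $V_t^e$. The probability of this is at most
\begin{equation}\label{pin}
\sum_e\frac1T\sum_{s=0}^{T-1}\bigl(q_e(s)-q_e(s+L)\bigr)\le\frac{JL^2}{T},
\end{equation}
because the inner sum telescopes.

\emph{Step 3: Counting.}
Assume that these forms are independent. In particular, the live rectangle positions hold distinct indices. Call a row or column of a rectangle live if it contains a position that is live in $V_t$. Imposing the rows as checks gives
\[
D_M\ge\dim V_t-\#\{\text{live rows}\}.
\]
Let $g_{jk}$ be the sum of the forms in column $k$ of rectangle $j$. It is nonzero on $V_t$ exactly when that column is live, and the nonzero $g_{jk}$ are independent. The checks of the new index $n+k$ require $g_{1k}=\dots=g_{Jk}$, and this common value must be zero unless $n+k$ is erased. Each live column thus costs one dimension, with one dimension saved if $n+k$ is erased and all its $J$ columns are live. Hence $D'-D_M\le Z$, where
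\[
Z=\#\{\text{live rows}\}-\#\{\text{live columns}\}+\#\{k:\ n+k\text{ erased, all $J$ columns $k$ live}\}.
\]
Whether or not the forms are independent, $|D'-D_M|$ and $|Z|$ are bounded in terms of $J$ and $K$.

\emph{Step 4: Averaging.}
Condition on $t$, on $I$, on the entries in the first $t$ positions and the nonfree positions of each strip, and on the multiset of the remaining entries of each strip. This determines $V_t$. Let $x_j$ be the fraction of the $j$-th multiset whose coordinates are not identically zero on $V_t$.

The rectangles are now independent samples without replacement from these multisets, each of which has at least $T$ elements. Sampling with replacement instead changes the distribution by at most $JL^2/T$ in total variation. It makes the positions of rectangle $j$ live independently with probability $x_j$. Since $Q(x)=Ky(x)-(K-1)(1-(1-x)^K)$, the mean of $Z$ then equals
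\[
K\varepsilon\prod_{j=1}^Jy(x_j)-\sum_{j=1}^JQ(x_j)
\le\sum_{j=1}^J\Bigl(\frac{K\varepsilon}{J}\,y(x_j)^J-Q(x_j)\Bigr)\le0 .
\]
The first inequality is the arithmetic-geometric mean inequality, and the second is the definition (\ref{eA}) of $\eA$.

Together with (\ref{couple}) and (\ref{pin}), this yields $\E D_{M+1}-\E D_M\le C_1/T+o(1)$, where $C_1$ depends only on $J$ and $K$. Summing over $M$ gives $\limsup\E N/M\le C_1/T$, and $T$ is arbitrary.
\end{IEEEproof}

The next lemma is the usual estimate for light codewords, in the spirit of \cite{Gal}.

\begin{lemma}\label{lem:dist}
There is $\delta>0$ such that, for both ensembles, $\Pr(d_{\min}\le\delta n)=O(n^{2-J})$.
\end{lemma}

\begin{IEEEproof}
No column of $H$ is zero, so consider weights $2\le w\le2n/K$. A check that meets the support of a codeword meets it at least twice. Hence the $Jw$ copies of the indices in the support lie within some $h=\lfloor Jw/2\rfloor$ checks.

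For a given support and given checks, this has probability at most $(h/r)^{Jw}$ in the RU ensemble. In the Gallager ensemble, if $h_j$ of the checks lie in strip $j$, the probability is at most $\prod_j(h_j/M)^w\le(h/r)^{Jw}$. So a codeword of weight $w$ exists with probability at most
\[
\binom nw\binom rh\Bigl(\frac hr\Bigr)^{Jw}
\le\Bigl(\frac{en}{w}\Bigr)^w\Bigl(\frac{eKw}{2n}\Bigr)^{Jw/2}
=\Bigl(C_2\,(w/n)^{J/2-1}\Bigr)^w,
\]
where $C_2=e(eK/2)^{J/2}$. Choose $\delta\le2/K$ with $C_2\delta^{J/2-1}\le1/2$. For $w\le\delta n$ the last expression is at most $C_2^2(w/n)^{J-2}2^{2-w}$, and summing over $w$ proves the lemma.
\end{IEEEproof}

To prove Theorem~\ref{thm:floor}, put $\theta=\varepsilon/\eA<1$ and choose $\eta>0$ with $2^\eta\theta^\delta<1$. Generate $I$ by first drawing an erasure set $I'$ with parameter $\eA$ and then keeping each of its elements with probability $\theta$. By Lemma~\ref{lem:dim} and (\ref{azuma}), $I'$ supports at most $2^{\eta n}$ codewords, except with probability $e^{-\Omega(n)}$. One of them of weight above $\delta n$ remains supported in $I$ with probability at most $\theta^{\delta n}$. Therefore
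\[
P_e\le\Pr(d_{\min}\le\delta n)+e^{-\Omega(n)}+(2^\eta\theta^\delta)^n=O(n^{2-J}).
\]
The matching lower bound is Lemma~\ref{lem:low}.

\section*{Appendix~B}
\subsection*{Proof of Theorem~\ref{thm:main}}

Let $M$ be large, $\nu_0=\lceil\eR n+\sqrt n\,\rceil$, and $\nu_1=\nu_0+\lceil\sqrt n\,\rceil$.

First, we show that $B_\nu\ge1$ for $\nu\ge\nu_0$. We may assume $\nu\le r$. Convexity gives $F(\nu/n)\ge F'(\eR)/\sqrt n$, so for the RU ensemble the claim follows from (\ref{BF}). For the Gallager ensemble, put
\[
p=(1-\nu/n)^K,\qquad m=\lceil(r-\nu)/J\rceil,\qquad\beta=(m+1)/M .
\]
Then $\beta\le1-\nu/r+2/M$. It follows that $\beta\le1/4$, because $K\eR/J>3/4$. It also follows that $\beta\le\log_2(1+p)\le p/\ln2$, because $F(\nu/n)\ge2/M$. Using $m!\le((m+1)/2)^m$, we obtain
\[
\binom Mmp^m\ge\Bigl(\frac{2p(M-m)}{m+1}\Bigr)^m\ge\Bigl(\frac{2p(1-\beta)}{\beta}\Bigr)^m\ge\Bigl(\frac32\ln2\Bigr)^m\ge1 .
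\]
The value $\mu=Jm$ satisfies $r-\nu\le\mu\le r-\nu+J\le J(n-\nu)/K$. So it occurs in (\ref{BG}), and its term equals $1$.

Next, by Theorem~\ref{thm:thr} we can fix $\varepsilon_1\in(\eR,\eA)$. At erasure probability $\varepsilon_1$, we have $|I|\ge\nu_1$ with probability at least $1/2$. Monotonicity of $P_{e|\nu}$ and Theorem~\ref{thm:floor} then give $P_{e|\nu}\le Cn^{2-J}$ for all $\nu\le\nu_1$.

Combining the two facts, for every $\varepsilon$,
\begin{equation}\label{diff}
\bar U(\varepsilon)-P_e\ge(1-Cn^{2-J})\sum_{\nu=\nu_0}^{\nu_1}\pi_\nu-Cn^{2-J}\sum_{\nu<\nu_0}\pi_\nu .
\end{equation}
This proves (\ref{main1}). The ratio of the first sum in (\ref{diff}) to the second increases with $\varepsilon$, since $\pi_\nu/\pi_{\nu'}$ does whenever $\nu>\nu'$. At $\varepsilon=\eR$, the central limit theorem bounds this ratio from below by a positive constant. So the right-hand side of (\ref{diff}) is nonnegative on $[\eR,1]$ for large $M$, which proves (\ref{main2}).

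\section*{Appendix~C}
\subsection*{Proof of Theorem~\ref{thm:thr}}

Write $\varepsilon=\eA$, $\rho=K\varepsilon/J$, and $p=(1-\varepsilon)^K$. We must show $F(\varepsilon)>0$, that is, $1-\rho<\log_2(1+p)$. This is clear if $\rho=1$. Otherwise the minimum in (\ref{eA}) is attained at some $x\in(0,1)$. Put $z=1-x$, $u=z^{K-1}$, and $y=1-u$. At this point $Q=\rho y^J$, and the derivative of the ratio vanishes. Hence
\begin{equation}\label{stat}
Kxy=JQ,\qquad x=\varepsilon y^{J-1}.
\end{equation}

\emph{Step 1: Locating the minimum.}
The first equation in (\ref{stat}) reads $\sum_{i\ge2}(i-J)\binom Kix^iz^{K-i}=0$. Equivalently,
\[
\E\,g(X+2)=0,\qquad g(i)=\frac{i-J}{i(i-1)},
\]
where $X$ is binomial with parameters $K-2$ and $x$. We have $g(2)=-(J-2)/2$ and $g(3)\le0$. Also $g(i)\le1/(4J-2)$ for all integers $i\ge2$, since $(i-2J)(i-2J+1)\ge0$.

Put $v=z^{K-2}$ and $a=(K-2)x/z$, so that $\Pr(X=0)=v$ and $\Pr(X=1)=av$. Then $(J-2)v/2\le(1-v-av)/(4J-2)$, or
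\begin{equation}\label{loc}
\Bigl(1+\frac a{K-2}\Bigr)^{K-2}=\frac1v\ge(J-1)(2J-3)+a\ge6+a .
\end{equation}
The function $(1+a/k)^k-a$ increases in both $a$ and $k$. The inequalities
\[
3^2-4<6,\qquad2^3-3<6,\qquad(10/7)^6-18/7<6,\qquad e^2-2<6
\]
therefore give $a>a_0$, with $a_0$ as in Table~\ref{tab}. In particular $a>2$, so
\begin{equation}\label{usmall}
1/u\ge1/v>2J^2-5J+5\ge7(J-2)+1\ge8 .
\end{equation}

\begin{table}[h]
\centering
\caption{Constants used in the proof of Theorem~\ref{thm:thr}.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Range of $K$ & $4$ & $5$ & $6,7,8$ & $\ge9$\\ \hline
$a_0$ & $4$ & $3$ & $18/7$ & $2$\\ \hline
$d_0=6/(6+a_0)$ & $3/5$ & $2/3$ & $7/10$ & $3/4$\\ \hline
Upper bound on $f_K(d_0)$ at the smallest $K$ & $1.356$ & $1.381$ & $1.387$ & $1.388$\\ \hline
\end{tabular}
\end{table}

Let $d=K(\varepsilon-x)/z$, so that $p=z^K(1-d/K)^K$. By (\ref{stat}), $d=J\rho(1-y^{J-1})/z$. By (\ref{loc}),
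\[
0\le d\le J(J-1)v\le\frac{J(J-1)}{(J-1)(2J-3)+a_0}\le\frac6{6+a_0}=d_0 .
\]
The last inequality is equivalent to $(J-3)\bigl(6(J-1)-a_0(J+2)\bigr)\ge0$. This holds for $J=3$, and also for $J\ge4$, since then $K\ge5$ and $a_0\le3$.

\emph{Step 2: Comparing $1-\rho$ with $p$.}
Let $Y$ be binomial with parameters $J$ and $u$. By (\ref{stat}),
\[
\rho\Pr(Y\le1)=Q+Kxu=1-z^K,\qquad
\rho\,\E\{Y\mathbf 1_{Y\ge2}\}=\rho Ju(1-y^{J-1})=dz^K .
\]
For $i\ge2$, (\ref{usmall}) gives
\[
\Pr(Y=i+1)\le\frac{(J-2)u}{3y}\Pr(Y=i)\le\frac1{21}\Pr(Y=i).
\]
Hence $\E\{Y\mid Y\ge2\}\le2+\sum_{k\ge1}21^{-k}=2.05$, and
\[
1-\rho=z^K-\rho\Pr(Y\ge2)\le z^K\Bigl(1-\frac d{2.05}\Bigr)=p\,f_K(d),\qquad
f_K(d)\triangleq\frac{1-d/2.05}{(1-d/K)^K}.
\]
On $0\le d\le1$, the function $f_K(d)$ increases in $d$, since its logarithmic derivative is $(1-d/K)^{-1}-(2.05-d)^{-1}>0$. It decreases in $K$. So the four values in Table~\ref{tab} give $1-\rho<1.39\,p$.

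Finally, $\rho\ge1-z^K\ge7/8$, so $p\le e^{-J\rho}\le e^{-21/8}<0.075$. Since $\log_2 1.075>1.39\cdot0.075$, concavity of the logarithm gives $\log_2(1+p)\ge1.39\,p>1-\rho$. This proves the theorem.

\end{document}
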